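# Sparsity Patterns and the Clarke and Michel-Penot Subdifferentials of Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Lewis showed that the Clarke and Michel-Penot subdifferentials of the $m$th largest eigenvalue of a symmetric matrix are both the convex hull of the projections onto its eigenvectors. We restrict the eigenvalue to the matrices whose off-diagonal entries vanish outside the edges of a graph, and determine exactly the graphs for which each part of their theorem remains true at every matrix and every index. The Clarke formula holds if and only if no vertex lies in four blocks of the graph. The Michel-Penot formula holds if and only if no vertex has four pairwise nonadjacent neighbours. We also characterize the graphs for which the two subdifferentials always coincide, and for those graphs, which include all forests, we calculate them explicitly.

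**Keywords:** eigenvalue optimization, sparse matrix, Clarke subdifferential, Michel-Penot subdifferential, chain rule, strong Arnold property

## 1. Introduction

The matrices in an eigenvalue optimization problem can seldom be perturbed freely. Often they are sparse: a graph prescribes which off-diagonal entries may be nonzero. The function to be subdifferentiated is then the restriction of the $m$th largest eigenvalue $\lambda_m$ to a subspace.

Without the restriction, the Clarke and Michel-Penot subdifferentials of $\lambda_m$ agree, have a simple formula, and depend on $m$ only through the eigenspace [10]. With it, the chain rule bounds both by the projection of that formula. The bound is known to be exact when $\lambda_m$ is the first or last of a group of equal eigenvalues [8], and under a transversality condition which sparse matrices can violate badly. Otherwise the chain rule gives only an inclusion.

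In this paper we find all the graphs for which the Clarke bound is always exact, all those for which the Michel-Penot bound is always exact, and all those for which the two subdifferentials always agree (Theorem 6.3). The diagonal is free throughout, and entries on edges are allowed to vanish. The theorem of [10] is the case of the complete graph. The three classes turn out to be different. The whole theorem survives for band matrices. On a square grid with an interior vertex, the Clarke formula always holds but the Michel-Penot formula can fail. On a tree both formulas can fail, yet the two subdifferentials are always equal.

Our two main arguments are of different kinds. For the Michel-Penot subdifferential we isolate a given eigenvector by a chain of sparse first-order perturbations. For the Clarke subdifferential we connect the top of a group of eigenvalues to the bottom through matrices of nullity at most two, where the formula is already known.

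## 2. Subdifferentials

Let $f$ be a locally Lipschitz function on a Euclidean space, with directional derivative $f'(x;d)$ existing everywhere. Its *Clarke* and *Michel-Penot directional derivatives* are

$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}$$

and

$$f^\diamond(x;d)=\sup_y\{f'(x;y+d)-f'(x;y)\} \tag{2.1}$$

(see [6] and [16, Lemma 1.3]). They are the support functions of nonempty compact convex sets $\partial^{\rm cl}f(x)\supset\partial^\diamond f(x)$, the corresponding *subdifferentials*.

We need two facts from [6]. The function $f^\circ(\cdot\,;d)$ is upper semicontinuous. Moreover, for any null set $\mathcal N$ containing the points where $f$ is not differentiable,

$$\partial^{\rm cl}f(x)=\operatorname{conv}\{\lim\nabla f(x_k):x_k\to x,\ x_k\notin\mathcal N\}. \tag{2.2}$$

### Semialgebraic sets

We use the following standard facts [4, Chapters 2 and 9]. A semialgebraic set is a finite union of smooth semialgebraic manifolds, and has the same dimension as its closure. If the fibres of a semialgebraic map have dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$. Conversely, the points whose fibres have dimension at least $d$ form a semialgebraic set of dimension at most that of the domain minus $d$.

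We also use the fact that a connected manifold is not disconnected by a closed subset of codimension at least two [12, Chapter IV].

## 3. Eigenvalues and graphs

Give the space $\mathbf S^n$ of real symmetric matrices the trace inner product. For $H\in\mathbf S^n$ and a subspace $F\subset\mathbf R^n$, let $H_F$ be the compression of $H$ to $F$, that is, the self-adjoint operator on $F$ with quadratic form $y^THy$.

Given a matrix $A$ and an index $m$, let $E$ be the eigenspace of $\lambda_m(A)$. Let $\hat m$ and $\bar m$ be the first and last indices of this eigenvalue, and put $r=\dim E=\bar m-\hat m+1$. The directional derivative is known ([11], [10, Theorem 3.3]):

$$\lambda_m'(A;H)=\lambda_{m-\hat m+1}(H_E). \tag{3.1}$$

The result we shall extend is [10, Theorem 5.3].

**Theorem 3.2 (Hiriart-Urruty and Lewis).** *On the space $\mathbf S^n$,*
$$\partial^\diamond\lambda_m(A)=\partial^{\rm cl}\lambda_m(A)=\operatorname{conv}\{xx^T:x\in E,\ \|x\|=1\}.$$

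Let $\mathbf T\subset\mathbf S^n$ be a subspace containing the diagonal matrices, and let $P$ be the orthogonal projection onto $\mathbf T$. Write $f$ for the restriction of $\lambda_m$ to $A+\mathbf T$, and define

$$\Delta_m(A)=\operatorname{conv}\{P(xx^T):x\in E,\ \|x\|=1\}.$$

The support function of this set is $G\in\mathbf T\mapsto\lambda_1(G_E)$. Restriction cannot increase a Clarke derivative, so

$$\partial^\diamond f(A)\subset\partial^{\rm cl}f(A)\subset\Delta_m(A). \tag{3.3}$$

Both inclusions are equalities if $m=\hat m$ or $m=\bar m$, and hence whenever $r\le2$. To see this, combine (3.1) with (2.1), taking $y=0$ in the first case and $y=-d$ in the second.

Adding a multiple of the identity to $A$ changes none of these sets. In proofs we therefore assume $\lambda_m(A)=0$, so that $E=\ker A$.

### Branches and fluxes

Let $\Gamma$ be a simple graph on the vertices $1,\dots,n$. Unless we say otherwise, $A$ belongs to, and $\mathbf T$ equals, the space

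$$\mathbf S(\Gamma)=\{B\in\mathbf S^n:B_{ik}=0\text{ whenever }i\ne k\text{ and }ik\text{ is not an edge}\}.$$

A *branch* at a vertex $z$ is a connected component of $\Gamma-z$ containing a neighbour of $z$. We define

- $\alpha(z)$, the largest number of pairwise nonadjacent neighbours of $z$;
- $\beta(z)$, the number of branches at $z$.

Clearly $\beta(z)\le\alpha(z)$. If $z$ is not isolated, $\beta(z)$ is the number of blocks of $\Gamma$ containing $z$.

For a set $C$ of vertices, $A[C]$ is the corresponding principal submatrix, $\mathbf R^C$ is the space of vectors supported in $C$, and $x^C$ is the projection of $x$ onto $\mathbf R^C$. The standard basis vectors are $e_i$.

Fix $x\in E$ and a vertex $z$ with $x_z=0$. The *flux* of $x$ from a set $C\not\ni z$ into $z$ is

$$\ell_z(C)=\sum_{i\in C}A_{zi}x_i.$$

By the eigenvalue equation, the fluxes from the branches at $z$ sum to zero. Let $p_z$ and $q_z$ count the branches with positive and negative flux. We call $z$ a *junction* of $x$ if $x_z=0$ and $p_z+q_z\ge4$. In that case $p_z,q_z\ge1$.

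We call $x$ *admissible* (for the index $m$) if at each junction we can choose $(a_z,b_z)$ equal to $(p_z,q_z)$ or $(q_z,p_z)$ so that

$$\sum_z(a_z-1)\le m-\hat m\qquad\text{and}\qquad\sum_z(b_z-1)\le\bar m-m, \tag{3.4}$$

the sums being over the junctions. In particular, a vector with no junction is admissible. Finally, put

$$\Delta_m^{\rm ad}(A)=\operatorname{conv}\{P(xx^T):x\in E\text{ admissible},\ \|x\|=1\}.$$

## 4. The Michel-Penot subdifferential

Fix a direction $G\in\mathbf S(\Gamma)$. For a subspace $F\subset\mathbf R^n$ and $1\le i\le\dim F$, define

$$h_i(F)=\sup_{H\in\mathbf S(\Gamma)}\{\lambda_i((H+G)_F)-\lambda_i(H_F)\}.$$

By (2.1) and (3.1), $f^\diamond(A;G)=h_{m-\hat m+1}(E)$. If $F$ is a line, $h_1(F)$ is the Rayleigh quotient of $G$ on that line. The next lemma lets us pass from one case to the other.

**Lemma 4.1 (Deflation).** *Suppose $H\in\mathbf S(\Gamma)$, and $H_F$ has kernel $F'$ and exactly $\pi$ positive eigenvalues. Then $h_{i+\pi}(F)\ge h_i(F')$ for $1\le i\le\dim F'$.*

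**Proof:** The function $\psi(K)=\lambda_{i+\pi}(K_F)$ is positively homogeneous. Hence, for $K\in\mathbf S(\Gamma)$ and $t>0$,

$$\psi(H+tK+tG)-\psi(H+tK)\le t\,h_{i+\pi}(F).$$

Formula (3.1) gives $\psi'(H;K)=\lambda_i(K_{F'})$. Divide by $t$, let $t\downarrow0$, and take the supremum over $K$. □

Consider a vector $x\in E$ with support $S$. Its *pieces* are the connected components of the subgraph induced on $S$. A piece $C$ is *active* at a vertex $z\notin S$ if $\ell_z(C)\neq0$.

**Theorem 4.2 (Michel-Penot subgradients).** *Let $x\in E$ be an admissible unit vector with support $S$. Suppose that, for each vertex $z\notin S$, either at most three pieces are active at $z$, or the pieces adjacent to $z$ lie in distinct branches at $z$. Then $P(xx^T)\in\partial^\diamond f(A)$.*

**Proof:** We must show $h_{m-\hat m+1}(E)\ge x^TGx$. By hypothesis, the junctions are exactly the vertices with four or more active pieces. At a junction, the fluxes of the active pieces are the nonzero fluxes of the branches.

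We build a decreasing chain of subspaces from $E$ to a line. Each step replaces the current subspace $F$ by the kernel of $H_F$, for some $H\in\mathbf S(\Gamma)$. We call the step *small* if $H_F$ has rank at most one. The chain is unchanged if we use $-H$ in place of $H$ at any step.

*First stage.* Use in turn the quadratic forms $y_i^2$, for $i\notin S$, and $(x_ky_i-x_iy_k)^2$, for the edges $ik$ inside $S$. Their matrices lie in $\mathbf S(\Gamma)$, and the steps are small. We arrive at the space $E_0$ of vectors in $E$ of the form

$$y=\sum_Ct_Cx^C,$$

where $C$ runs over the pieces.

*Second stage.* Take in turn each vertex $z\notin S$ having an active piece, and use the diagonal form

$$Q_z(y)=\sum_{i\in S}A_{zi}\,y_i^2/x_i.$$

For $y\in E_0$ we have

$$Q_z(y)=\sum_C\ell_z(C)t_C^2,\qquad \sum_C\ell_z(C)t_C=(Ay)_z=0.$$

Let $\tau_z(y)$ be the vector of those coefficients $t_C$ for which $C$ is active at $z$. Suppose $p$ of the active fluxes are positive and $q$ are negative.

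The form $\sum\ell_z(C)t_C^2$ on $\mathbf R^{p+q}$ is nondegenerate, and vanishes at the all-ones vector $\mathbf 1=\tau_z(x)$. The orthogonal complement of $\mathbf 1$ with respect to this form is

$$T_z=\Big\{t:\sum\ell_z(C)t_C=0\Big\}.$$

Hence on $T_z$ the form has $p-1$ positive squares, $q-1$ negative squares, and kernel $\mathbf R\mathbf 1$.

We claim that the step at $z$ imposes precisely the condition $\tau_z(y)\in\mathbf R\mathbf 1$. Assume this for the earlier vertices, so that $\mathbf 1\in\tau_z(F)\subset T_z$.

If $z$ is not a junction then $\dim T_z\le2$, so $\tau_z(F)$ is either $\mathbf R\mathbf 1$ or $T_z$. In both cases the claim holds and the step is small.

If $z$ is a junction, we show $\tau_z(F)=T_z$. For an active piece $C$, let $R(C)$ be the branch at $z$ containing it. Since $x_z=0$, and $C$ is the only piece in $R(C)$ adjacent to $z$, we have $Ax^{R(C)}=\ell_z(C)e_z$. Given $t\in T_z$, the vector

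$$y=\sum_{C\text{ active at }z}t_C\,x^{R(C)}$$

therefore lies in $E_0$, and $\tau_z(y)=t$. For any other vertex $w\notin S$, all the pieces adjacent to $w$ lie in the component of $\Gamma-z$ containing $w$. Thus $\tau_w(y)\in\mathbf R\mathbf 1$, and so $y\in F$. The claim follows. We also see that $Q_z$ has $p_z-1$ positive and $q_z-1$ negative squares on $F$.

*Third stage.* Consider the equivalence relation on pieces generated by being active at a common vertex. Call the union of an equivalence class a *group*. For a group $D$ we have $Ax^D=0$, because at each vertex outside $S$ the group contains either all the active pieces or none. So the current subspace is spanned by the vectors $x^D$.

No edge joins two groups, whence $x^TGx=\sum_D(x^D)^TGx^D$. Thus some group $D$ satisfies

$$h_1(\mathbf Rx^D)=\frac{(x^D)^TGx^D}{\|x^D\|^2}\ge x^TGx.$$

Small steps with the forms $y_i^2$, for $i\notin D$, end the chain at this line.

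It remains to choose the signs. The number of small steps that lower the dimension is

$$\rho=r-1-\sum_z(a_z+b_z-2).$$

At each junction, choose the sign giving $a_z-1$ positive eigenvalues. By choosing the signs of the small steps, we can make the total number $\pi$ of positive eigenvalues along the chain equal to any integer from $\sum(a_z-1)$ to

$$\sum(a_z-1)+\rho=r-1-\sum(b_z-1).$$

By (3.4), the value $\pi=m-\hat m$ is available. Applying Lemma 4.1 at every step gives $h_{1+\pi}(E)\ge h_1(\mathbf Rx^D)\ge x^TGx$. □

This already gives a sufficient condition at a single matrix, on any graph.

**Corollary 4.3.** *Let $S$ be the union of the supports of the vectors in $E$. If each vertex outside $S$ is adjacent to at most three components of the subgraph induced on $S$, then*
$$\partial^\diamond f(A)=\partial^{\rm cl}f(A)=\Delta_m(A).$$

**Proof:** The unit vectors of $E$ with support $S$ have no junctions and satisfy the hypothesis of Theorem 4.2. They are dense in the unit sphere of $E$, and $\partial^\diamond f(A)$ is closed and convex. Now use (3.3). □

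## 5. The Clarke subdifferential

We first sharpen the upper bound in (3.3).

**Proposition 5.1.** *For every graph, $\partial^{\rm cl}f(A)\subset\Delta_m^{\rm ad}(A)$.*

**Proof:** The discriminant of the characteristic polynomial is not identically zero on $\mathbf S(\Gamma)$, so almost every matrix there has simple eigenvalues. At such a matrix the gradient of $f$ is $P(uu^T)$, for a unit $m$th eigenvector $u$.

By (2.2), after subtracting multiples of the identity, it suffices to consider a sequence $(B,u)\to(A,x)$ in which $B\in\mathbf S(\Gamma)$, the eigenvalue $\lambda_m(B)=0$ is simple, and $u$ is its unit eigenvector. We suppress the sequence index, and prove that $x$ is admissible.

Let $z$ be a junction of $x$. For a branch $R$ at $z$, put $\mu(R)=\sum_{i\in R}B_{zi}u_i$, so that $\mu(R)\to\ell_z(R)$. The equation $Bu=0$ gives

$$Bu^R=\mu(R)e_z-u_z(Be_z)^R. \tag{5.2}$$

Eventually four of the numbers $\mu(R)$ are nonzero. If $u_z=0$, equation (5.2) would then give three independent vectors in $\ker B$. So $u_z\ne0$, and on a subsequence its sign $\sigma_z$ is constant, for every junction $z$.

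Let $a_z$ and $b_z$ count the branches with $\sigma_z\ell_z(R)<0$ and $\sigma_z\ell_z(R)>0$ respectively. Consider vectors $c=(c_R)$, indexed by the branches of the first kind, with $\sum c_R=0$. They form a space of dimension $a_z-1$. Define

$$y_z=|u_z|^{-1/2}\sum_R\frac{c_R}{\mu(R)}\,u^R.$$

By (5.2),

$$By_z=-\sigma_z|u_z|^{1/2}\sum_R\frac{c_R}{\mu(R)}(Be_z)^R\to0,$$

and therefore

$$y_z^TBy_z=-\sigma_z\sum_R\frac{c_R^2}{\mu(R)}\to\sum_R\frac{c_R^2}{|\ell_z(R)|}.$$

Now let $w$ be another junction. The vector $v=By_z$ is orthogonal to $u$ and is supported on the neighbours of $z$. Apart from $w$ itself, these neighbours lie in a single component of $\Gamma-w$. Hence for each branch $R$ at $w$, the number $(u^R)^Tv$ is either $0$ or $-u_wv_w$. It follows that

$$y_w^TBy_z=O(|u_w|^{1/2}|u_z|^{1/2})\to0.$$

Finally, let $y_0$ range over the span of the eigenvectors of $A$ with positive eigenvalues, a space of dimension $\hat m-1$. Then $y_0^TBy_z\to0$.

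Put $y=y_0+\sum_zy_z$, and regard $y^TBy$ as a quadratic form in $y_0$ and all the vectors $c$. We have shown that this form converges to a positive definite one. Since $B$ has exactly $m-1$ positive eigenvalues,

$$m-1\ge\hat m-1+\sum_z(a_z-1).$$

The same argument with the other branches, and the negative eigenvalues, gives $n-m\ge n-\bar m+\sum_z(b_z-1)$. These are the inequalities (3.4). □

### Exactness

Our lower bound for the Clarke subdifferential requires three steps.

- Lower the multiplicity until the relevant eigenvector has maximal support.
- Show that the set of pairs (matrix, null vector) is then locally a manifold, and cross it from index $\hat m$ to index $\bar m$.
- Show that the crossing can avoid all matrices of nullity three or more.

**Lemma 5.3.** *Suppose $\lambda_m(A)=0$, $m>\hat m$, and $E\not\subset e_i^\perp$. For small $\epsilon>0$, the matrix $A+\epsilon e_ie_i^T$ has $m$th eigenvalue zero and kernel $E\cap e_i^\perp$.*

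**Proof:** The kernel contains $E\cap e_i^\perp$, which has dimension $r-1$. By (3.1) and continuity, the eigenvalues with index at most $\hat m$ are positive, and those with index above $\bar m$ are negative. So the remaining $r-1$ eigenvalues are zero. □

For a set $\Omega\subset\mathbf S^n$, define

$$\mathcal X(\Omega)=\{(B,u):B\in\Omega,\ Bu=0,\ \|u\|=1\},$$
$$\mathcal Y(\Omega)=\{(B,u)\in\mathcal X(\Omega):\dim\ker B\ge3\}.$$

**Proposition 5.4.** *Let $\mathbf T$ be any subspace containing the diagonal matrices, and let $\Omega$ be a relatively open semialgebraic subset of a translate of $\mathbf T$. Suppose $\mathcal Y(\Omega)$ is empty or has dimension at most $\dim\mathbf T-3$. Then $\partial^{\rm cl}f(A)=\Delta_m(A)$ whenever $A\in\Omega$ and $\lambda_m(A)=0$.*

**Proof:** We prove $f^\circ(A;G)\ge\lambda_1(G_E)$ for all $G\in\mathbf T$, by induction on $r$. By the remark after (3.3), we may assume $\hat m<m<\bar m$.

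Both sides are continuous in $G$, so we may also assume that the convex function $G\in\mathbf T\mapsto\lambda_1(G_E)$ is differentiable at $G$. Each unit vector $x\in E$ maximizing $x^TGx$ gives a subgradient $P(xx^T)$, with diagonal entries $x_i^2$. So there are only finitely many maximizers, and $\lambda_1(G_E)$ is a simple eigenvalue. Let $x$ be a unit eigenvector for it.

Suppose first that $x_i=0$ for some $i$ with $E\not\subset e_i^\perp$. Lemma 5.3 and the induction hypothesis give $f^\circ(A+\epsilon e_ie_i^T;G)\ge x^TGx$ for small $\epsilon>0$. Upper semicontinuity then gives the result.

Otherwise, every vector in $E$ is supported in the support of $x$. Consider the map $(B,u)\mapsto Bu$ on the product of $\Omega$ with the unit sphere. Its derivative at $(A,x)$ is

$$(H,v)\mapsto Hx+Av\qquad(H\in\mathbf T,\ v\perp x).$$

The vectors $Av$ fill $E^\perp$, and the vectors $Hx$ with $H$ diagonal include all of $E$. So the derivative is onto, and near $(A,x)$ the set $\mathcal X(\Omega)$ is a manifold of dimension $\dim\mathbf T-1$.

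Let $\mathcal U$ be a small connected open neighbourhood of $(A,x)$ in this manifold. The set $\mathcal Y(\Omega)$ is relatively closed and has codimension at least two, so $\mathcal U\setminus\mathcal Y(\Omega)$ is connected.

For small $t>0$, formula (3.1) shows that $\lambda_{\hat m}(A+tG)$ and $\lambda_{\bar m}(A-tG)$ are simple eigenvalues, equal to $\pm t\lambda_1(G_E)+o(t)$. Project the two eigenvalue equations onto $E$ and divide by $t$. We see that every cluster point of the unit eigenvectors, as $t\downarrow0$, is a top eigenvector of $G_E$. With suitable signs, these eigenvectors therefore converge to $x$. Hence, for small $t$, the matrices

$$B_+=A+tG-\lambda_{\hat m}(A+tG)I,\qquad B_-=A-tG-\lambda_{\bar m}(A-tG)I,$$

paired with their null vectors, give two points of $\mathcal U\setminus\mathcal Y(\Omega)$.

Since $\lambda_m(B_+)<0<\lambda_m(B_-)$, connectedness provides a point $(B,u)\in\mathcal U\setminus\mathcal Y(\Omega)$ with $\lambda_m(B)=0$. This eigenvalue has multiplicity at most two, so $f^\circ(B;G)\ge u^TGu$. Shrinking $\mathcal U$ and using upper semicontinuity, we obtain $f^\circ(A;G)\ge x^TGx$. □

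Let $\Omega_\Gamma$ be the set of matrices $B\in\mathbf S(\Gamma)$ such that, at each vertex, $B[R]$ is singular for at most three branches $R$. This set is open and semialgebraic.

**Lemma 5.5.** *If $\Gamma$ is connected and $N=\dim\mathbf S(\Gamma)$, then $\mathcal Y(\Omega_\Gamma)$ is empty or has dimension at most $N-3$.*

**Proof:** For a nonempty set $S$ of vertices, let $\mathcal Y_S$ consist of the pairs $(B,u)\in\mathcal Y(\Omega_\Gamma)$ such that $u$ has support $S$ and $\ker B\subset\mathbf R^S$. Vectors of maximal support are dense in any subspace, so the union of the sets $\mathcal Y_S$ is dense in $\mathcal Y(\Omega_\Gamma)$. It therefore suffices to bound each $\dim\mathcal Y_S$.

Let $S'$ be the set of vertices outside $S$ with a neighbour in $S$. Fix a unit vector $u$ with support $S$. The map $B\mapsto Bu$ takes $\mathbf S(\Gamma)$ onto $\mathbf R^{S\cup S'}$: we can use one edge for each vertex of $S'$, and then correct the entries in $S$ using the diagonal. Its kernel $\mathbf L$ thus has dimension $N-|S|-|S'|$.

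The vector $u$ ranges over a set of dimension $|S|-1$. So we need only show that the fibre of $\mathcal Y_S$ over $u$ has codimension at least $2-|S'|$ in $\mathbf L$. If $|S'|\ge2$ there is nothing to prove. For the other two cases, write $g_{ik}=u_ke_i-u_ie_k$, and note that $g_{ik}g_{ik}^T\in\mathbf L$ for each edge $ik$ inside $S$.

Suppose $S'=\{z\}$. Then $S$ is a union of branches $R_1,\dots,R_s$ at $z$. Any matrix $B$ in the fibre satisfies $B[R_j]u^{R_j}=0$ for each $j$, so the fibre is empty unless $s\le3$. The fibre lies in the algebraic subset of $\mathbf L$ defined by

$$\dim(\ker B\cap\mathbf R^S)\ge3,$$

and we show this subset is proper. Let $B_0$ be the sum of the matrices $g_{ik}g_{ik}^T$ over the edges inside $S$. Then $\ker B_0\cap\mathbf R^S$ is spanned by the vectors $u^{R_j}$, which settles the case $s\le2$. If $s=3$, choose neighbours $i\in R_1$ and $k\in R_2$ of $z$. The matrix $B_0+e_zg_{ik}^T+g_{ik}e_z^T$ belongs to $\mathbf L$, and its kernel meets $\mathbf R^S$ in the plane spanned by $u^{R_1}+u^{R_2}$ and $u^{R_3}$.

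Suppose finally that $S'$ is empty, so $S$ contains every vertex. Divide the fibre into finitely many smooth manifolds, on each of which the nullity is constant. Along a curve in one of these manifolds, the zero eigenvalues remain zero. Hence, by (3.1), every tangent vector $H$ at a point $B$ satisfies $H_{\ker B}=0$.

Since $\Gamma$ is connected, the common zeros of the linear forms $y\mapsto g_{ik}^Ty$, for edges $ik$, are the multiples of $u$. As $\dim\ker B\ge3$, two of these forms are independent on $\ker B$, and so are their squares. The map $H\mapsto H_{\ker B}$ therefore has rank at least two on $\mathbf L$, which gives the required codimension. □

**Theorem 5.6 (Clarke subdifferential).** *Suppose that at each vertex there are at most three branches $R$ for which $\lambda_m(A)$ is an eigenvalue of $A[R]$. Then $\partial^{\rm cl}f(A)=\Delta_m(A)$.*

**Proof:** With $\lambda_m(A)=0$, the hypothesis says $A\in\Omega_\Gamma$. For connected graphs, apply Proposition 5.4 and Lemma 5.5.

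In general, fix $G\in\mathbf S(\Gamma)$ and use induction on $r$. We may assume $m>\hat m$. The matrices $A$ and $G$ are block diagonal, so $\lambda_1(G_E)=x^TGx$ for some unit vector $x\in E$ supported in a single component $V_1$ of $\Gamma$.

If $E\not\subset\mathbf R^{V_1}$, apply Lemma 5.3 with some $i\notin V_1$. Induction and upper semicontinuity give $f^\circ(A;G)\ge x^TGx$. Otherwise the remaining blocks of $A$ are nonsingular. Near $A$, the function $f$ is then an eigenvalue of the block $V_1$ with a fixed index, and the connected case applies. □

## 6. Comparing the two subdifferentials

On a large class of graphs the bounds of Theorem 4.2 and Proposition 5.1 meet.

**Theorem 6.1 (Explicit formula).** *Suppose $\alpha(z)\le\max\{3,\beta(z)\}$ for every vertex $z$. Then for all $A\in\mathbf S(\Gamma)$ and all $m$,*
$$\partial^\diamond f(A)=\partial^{\rm cl}f(A)=\Delta_m^{\rm ad}(A).$$

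**Proof:** Let $x\in E$ be an admissible unit vector, and let $z$ be a vertex outside its support. Neighbours of $z$ in different pieces are nonadjacent. So if $\alpha(z)\le3$, at most three pieces are adjacent to $z$.

Otherwise $\alpha(z)=\beta(z)$. Then no branch contains two pieces adjacent to $z$, since this would give $\beta(z)+1$ pairwise nonadjacent neighbours. Theorem 4.2 therefore applies to $x$. With Proposition 5.1 we obtain

$$\Delta_m^{\rm ad}(A)\subset\partial^\diamond f(A)\subset\partial^{\rm cl}f(A)\subset\Delta_m^{\rm ad}(A).\qquad\square$$

A single example accounts for all the failures.

**Example 6.2.** Suppose a vertex $z$ has pairwise nonadjacent neighbours $1,2,3,4$. Put $A_{zi}=A_{iz}=1$ for these four vertices, and $A_{kk}=1$ for every $k\notin\{z,1,2,3,4\}$. Let all other entries be zero. Then

$$E=\ker A=\{x\in\mathbf R^{\{1,2,3,4\}}:x_1+x_2+x_3+x_4=0\}.$$

Let $m$ be the middle index of this triple eigenvalue, and let $G=e_1e_1^T$. We claim

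$$\lambda_1(G_E)=\tfrac34,\qquad f^\diamond(A;G)=\tfrac23,$$

$$f^\circ(A;G)=\begin{cases}\frac23&\text{if }1,2,3,4\text{ lie in four different branches at }z,\\[2pt] \frac34&\text{otherwise.}\end{cases}$$

The first number is the squared length of the projection of $e_1$ onto $E$.

Suppose the four neighbours lie in different branches. The only possible junction is $z$, where the fluxes are $x_1,\dots,x_4$. So $x\in E$ is admissible exactly when it has at most two entries of each sign. For such a unit vector, the entries with sign opposite to $x_1$ have sum at least $|x_1|$ in absolute value. Their squares therefore sum to at least $x_1^2/2$, giving $x_1^2\le2/3$. Equality holds at $(2,-1,-1,0)/\sqrt6$. Proposition 5.1 now gives $f^\circ(A;G)\le2/3$.

When $\Gamma$ is just the star on the five vertices, Theorem 6.1 gives $f^\diamond(A;G)=2/3$. On any graph, $f'(A;H)=\lambda_2(H_E)$ is the same function of the four free entries $H_{11},\dots,H_{44}$. By (2.1), then, $f^\diamond(A;G)=2/3$ on any graph. This also settles the first case for $f^\circ$.

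Suppose instead that two of the neighbours share a branch. A branch $R$ missing the star has $A[R]=I$. At most three branches at $z$ meet the star, and at any other vertex at most one does. Theorem 5.6 gives $f^\circ(A;G)=3/4$. □

We can now prove the classification.

**Theorem 6.3 (Michel-Penot and Clarke subdifferentials on a graph).** *Let $\Gamma$ be a graph, and let $f$ denote the restriction of $\lambda_m$ to $\mathbf S(\Gamma)$.*

*(a) We have $\partial^{\rm cl}f(A)=\Delta_m(A)$ for all $A\in\mathbf S(\Gamma)$ and all $m$ if and only if every vertex satisfies $\beta(z)\le3$.*

*(b) We have $\partial^\diamond f(A)=\partial^{\rm cl}f(A)=\Delta_m(A)$ for all $A$ and $m$ if and only if every vertex satisfies $\alpha(z)\le3$.*

*(c) We have $\partial^\diamond f(A)=\partial^{\rm cl}f(A)$ for all $A$ and $m$ if and only if every vertex satisfies $\alpha(z)\le\max\{3,\beta(z)\}$. Both sets are then $\Delta_m^{\rm ad}(A)$.*

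*Furthermore, indices of equal eigenvalues always give equal Clarke subdifferentials exactly for the graphs in (a), and always give equal Michel-Penot subdifferentials exactly for the graphs in (b).*

**Proof:** Sufficiency in (a) is Theorem 5.6, and in (c) is Theorem 6.1. Sufficiency in (b) also follows from Theorem 6.1, since there are no junctions when $\beta\le\alpha\le3$.

For necessity we use Example 6.2. If $\beta(z)\ge4$, choose four neighbours in different branches, and the equality in (a) fails. If $\alpha(z)\ge4$, choose any four pairwise nonadjacent neighbours, and (b) fails. If $\alpha(z)>\max\{3,\beta(z)\}$, a largest set of pairwise nonadjacent neighbours has two members in one branch. Choose four members including these two, and (c) fails.

The last assertion holds because $\Delta_m(A)$ depends only on $E$, and equals both subdifferentials for the index $\hat m$. □

Part (b) covers complete graphs, band patterns, line graphs, and all graphs of maximum degree three. Part (a) covers every 2-connected graph. Part (c) covers every graph whose blocks are complete, and so every forest. A square grid with an interior vertex satisfies (a) but not (c), while a star with four leaves satisfies (c) but not (a).

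## 7. Comparison with earlier results

For the complete graph, Theorem 6.3(b) is Theorem 3.2. Its Clarke half was first observed by Cox and Overton, as reported in [10]. It has since been extended to general spectral functions [13], to Euclidean Jordan algebras [14] and spectral decomposition systems [5], and, for the first eigenvalue of a group, to bounded operators [20]. An analogue of the Michel-Penot half for symplectic eigenvalues appears in [17]. These formulas allow perturbations in the whole space.

For parametrized families, Cox [8] obtained an exact Clarke formula at the two ends of a group of equal eigenvalues, and an inclusion in between. Petrides and Tewodrose [19] and Vinokurov [20] give inclusions in abstract settings, with equality in [19] at a spectral gap. The Morse theory of Berkolaiko and Zelenko [3] treats intermediate eigenvalues, with a transversality condition at critical points. We know of no earlier result deciding exactness for intermediate eigenvalues on a sparsity pattern.

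On a graph, transversality is the strong Arnold property [7]: every symmetric operator on $E$ is the compression of a matrix in $\mathbf S(\Gamma)$. When it holds, the proof in [10] applies unchanged. It requires $r(r+1)/2\le\dim\mathbf S(\Gamma)$, however, and our results need no such bound. For instance, the adjacency matrix of the 2-connected graph $K_{2,k}$ has nullity $k$, while $\dim\mathbf S(\Gamma)=3k+2$.

Several of our tools have precedents. Lemma 4.1 is modelled on the way [10] attains equality in Weyl's inequality. The role of cut vertices where eigenvectors vanish goes back to Parter [18] and Fiedler [9], and (3.4) is in the spirit of Fiedler's sign count for trees. Rank-one edge perturbations preserving an eigenvector are familiar from nodal theory [2]. The components of the support of an eigenspace are used in [1, 15]. The idea of avoiding degeneracies of codimension two is that of von Neumann and Wigner [21].

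Some cases remain open. For graphs outside class (c) we have no formula for the Michel-Penot subdifferential valid at every matrix. For graphs outside both (a) and (c), the same is true of the Clarke subdifferential. Theorem 4.2, Proposition 5.1 and Theorem 5.6 still apply there.

We close with an application in which only the diagonal varies, as for a discrete Schrödinger operator with fixed edge weights.

**Corollary 7.1 (Diagonal perturbations).** *Let $\Gamma$ be connected, with $\beta(z)\le3$ for every vertex. For Lebesgue-almost every $W\in\mathbf S(\Gamma)$ with zero diagonal, the function $\phi(d)=\lambda_m(W+\operatorname{Diag}d)$ satisfies*
$$\partial^{\rm cl}\phi(d)=\operatorname{conv}\{(x_1^2,\dots,x_n^2):x\in E,\ \|x\|=1\}$$
*for all $d\in\mathbf R^n$ and all $m$, where $E$ is the eigenspace of $\lambda_m(W+\operatorname{Diag}d)$.*

**Proof:** Here $\Omega_\Gamma=\mathbf S(\Gamma)$. Map each pair $(B,u)\in\mathcal Y(\Omega_\Gamma)$ to the off-diagonal part of $B$, which lies in a space of dimension $N-n$. By Lemma 5.5, the matrices $W$ whose fibres have dimension at least $n-2$ form a semialgebraic set of dimension at most $N-n-1$, and hence a null set. For any other $W$, apply Proposition 5.4 with $\mathbf T$ the diagonal matrices and $\Omega=W+\mathbf T$, after subtracting $\phi(d)I$. □
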